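# Order-Optimal Gaussian Process Uniform Error Bounds with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees based on Gaussian processes need error bounds that remain valid when the lengthscales are learned from data. The bound of Capone, Lederer and Hirche achieves this with a scaling factor that grows linearly in the number $N$ of measurements, so its confidence band never shrinks to zero. For the same kernels, hyperpriors and confidence regions, and with maximum likelihood lengthscales, we replace $N$ by $\log N$ for inputs chosen in advance. For adaptively chosen inputs, the only further term is the information gain. Lower bounds that apply to every estimator show that neither order can be improved over this class of kernels. For rough Matérn kernels, we obtain $\log N$ under adaptive sampling too. For the Gaussian kernel, we prove that the posterior variance is monotone in the lengthscales, and we use this to reduce the dependence on the size of the confidence region exponentially.

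## 1. Introduction

A Gaussian process (GP) can certify that a decision is safe only if its error is bounded over the whole input domain. Such bounds multiply the posterior variance by a scaling factor $\beta$. If the unknown function is drawn from a GP with a known and sufficiently regular kernel, $\beta$ need only grow logarithmically in $N$ (Srinivas et al., 2012; Lederer et al., 2019).

In practice, the lengthscales $\vartheta\in\mathbb R^d$ are unknown. Capone, Lederer and Hirche (2022) choose a box $[\vartheta',\vartheta'']$ of posterior probability $1-\delta$ and working lengthscales $\vartheta_0$ inside it. If $\beta(\vartheta)$ is valid at level $1-\rho$ for known $\vartheta$, their main theorem gives

$$
|f(x)-\mu_{\vartheta_0}(x)|\le\gamma\Big(\max_{\vartheta'\le\vartheta\le\vartheta''}\beta^{1/2}(\vartheta)+\frac{2\|y\|_2}{\sigma_n}\Big)\sigma_{\vartheta'}(x),\qquad \gamma^2=\prod_{i=1}^d\frac{\vartheta_i''}{\vartheta_i'}, \tag{1}
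$$

for all $x$, with probability $(1-\delta)(1-\rho)$. Here $y$ is the vector of measurements and $\sigma_n^2$ is the noise variance.

This bound does not tighten with more data. A posterior variance is at least $(1+N/\sigma_n^2)^{-1}$, so the right side of (1) is at least $2\|y\|_2/\sqrt{N+\sigma_n^2}$. That is about twice the root mean square of the measurements. Moreover, $\gamma$ is typically exponential in $d$. The experiments of Capone et al. drop both corrections, and with them the guarantee.

**Related work.** Lübsen et al. (2024) and Lübsen and Eichler (2025) carry this construction over to multi-task models. This line of work compares posterior means through reproducing kernel Hilbert space (RKHS) norms, which cannot yield logarithmic factors in general (Section 3.3). Wang, Tuo and Wu (2020) use spectral domination and Gaussian concentration to bound the maximal error of noise-free kriging with a fixed misspecified kernel. We start from the same two tools.

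H. Wang (2026) studies isotropic Matérn kernels with estimated lengthscale and signal variance under adaptive sampling. For $d\le3$, that paper obtains a logarithmic scaling factor asymptotically, provided that the estimation error times a posterior sensitivity grows slowly enough. It also transfers concentration bounds to the maximum likelihood estimate through a likelihood ratio, a device that is central here. Related likelihood ratio arguments appear in Neiswanger and Ramdas (2021) and Emmenegger et al. (2023).

Lattimore (2023) and Hu and Simchi-Levi (2026) show that frequentist intervals for a known kernel must pay for the information gain. Our adaptive lower bound shares their device of steering a linear coefficient with past residuals. It concerns the Bayesian setting, where a known kernel incurs no such cost.

**Our contribution.** We replace $\|y\|_2^2/\sigma_n^2$ in (1) by a term of order $\beta+d\log N$, plus the information gain if the inputs are adaptive. The result is non-asymptotic, covers every kernel allowed in (1), and does not require the lengthscales to be identifiable. We prove that the orders in $N$ and in the information gain are optimal, and we sharpen the result for Gaussian and rough Matérn kernels.

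## 2. Gaussian Processes

We consider functions on $\mathcal X\subseteq\mathbb R^d$ and lengthscales in a product of intervals $\Theta\subseteq(0,\infty)^d$. Inequalities and logarithms act on vectors componentwise. The kernel class is the one used for (1).

**Assumption 2.1.** We have $k_\vartheta(x,x')=k(\operatorname{diag}(\vartheta)^{-1}(x-x'))$, where $k(0)=1$ and $k(z)=\int e^{i\omega^\top z}\kappa(\|\omega\|_2)\,d\omega$ for a non-increasing function $\kappa\ge0$.

The data $\mathcal D$ consist of inputs $x_1,\dots,x_N$ and measurements $y_i=f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$. Let $K_\vartheta$ be the kernel matrix, $A_\vartheta=K_\vartheta+\sigma_n^2I$, and $k_\vartheta(x)=(k_\vartheta(x_i,x))_{i\le N}$. The posterior mean and variance are

$$
\mu_\vartheta(x)=k_\vartheta(x)^\top A_\vartheta^{-1}y,\qquad \sigma^2_\vartheta(x)=1-k_\vartheta(x)^\top A_\vartheta^{-1}k_\vartheta(x).
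$$

The inputs are *non-adaptive* if they are independent of $\vartheta$, $f$ and the noise. They are *adaptive* if each may depend on earlier data and on independent randomness. We write $P_\vartheta$ for probability under true lengthscales $\vartheta$, and we use separable, measurable versions of all processes.

### 2.1 Choosing Hyperparameters

Working lengthscales are usually found by maximizing the marginal likelihood

$$
L(\vartheta)=\det(2\pi A_\vartheta)^{-1/2}e^{-q_\vartheta/2},\qquad q_\vartheta=y^\top A_\vartheta^{-1}y.
$$

This is the product of the one-step predictive densities. Hence, even for adaptive inputs, $L(u)/L(\vartheta)$ is the density of the data under $P_u$ relative to $P_\vartheta$. Likewise, $q_\vartheta$ is the sum of the squared standardized one-step errors, so $q_\vartheta\sim\chi^2_N$ under $P_\vartheta$.

## 3. Uniform Error Bounds for Unknown Hyperparameters

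We keep the two remaining assumptions behind (1). All proofs are in the appendix.

**Assumption 3.1 (Bayesian setting).** The lengthscales $\vartheta$ follow a hyperprior on $\Theta$, and $f\sim\mathcal{GP}(0,k_\vartheta)$ given $\vartheta$.

**Assumption 3.2 (Scaling function).** For some $\rho\in(0,\frac12]$, a function $\beta$ is known such that

$$
P_\vartheta\big(|f(x)-\mu_\vartheta(x)|\le\beta^{1/2}(\vartheta)\sigma_\vartheta(x)\ \ \forall x\in\mathcal X\,\big|\,\mathcal D\big)\ge1-\rho\quad\text{for every }\vartheta\in\Theta.
$$

It may depend on the inputs, but not otherwise on $y$.

Assumptions 2.1, 3.1 and 3.2 are in force throughout. For finite $\mathcal X$, one can take $\beta=2\log(|\mathcal X|/\rho)$. If $k$ is Hölder continuous, $\Theta$ is compact and the diameter of $\mathcal X$ is at most polynomial in $N$, one can take

$$
\beta=O(\log(N/\rho)). \tag{2}
$$

For $w\le u$, put $g(w,u)=\prod_iu_i/w_i$, so that $\gamma^2=g(\vartheta',\vartheta'')$. We first compare variances.

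**Lemma 3.3.** *If $w\le u$, then $\sigma_u^2(x)\le g(w,u)\sigma_w^2(x)$. For the Gaussian kernel $k(z)=e^{-\|z\|_2^2/2}$, we have $\sigma_u(x)\le\sigma_w(x)$.*

The first statement is due to Capone et al. (2022). They observed the second numerically, and Capone, Hirche and Pleiss (2023) adopted it as an assumption.

If the regressor uses the smallest lengthscales, the term $\|y\|_2$ can be removed outright.

**Theorem 3.4.** *Let the inputs be non-adaptive.*

*(a) For fixed $\vartheta'\le\vartheta\le\vartheta''$, with $P_\vartheta$-probability at least $1-\rho$,*
$$|f(x)-\mu_{\vartheta'}(x)|\le\gamma\beta^{1/2}(\vartheta')\sigma_{\vartheta'}(x)\quad\forall x\in\mathcal X.$$

*(b) Let $[\vartheta',\vartheta'']$ be a data-dependent box of posterior probability at least $1-\delta$, with $\vartheta'$ in a finite set $\mathcal G$ fixed in advance. For $\eta\in(0,1)$, the same inequality holds with probability at least $1-\delta-\eta$ after adding $\sqrt{2\log(|\mathcal G|/\eta)}$ to $\beta^{1/2}(\vartheta')$.*

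We now let both the box and the working lengthscales depend on the data arbitrarily. Fix $\eta\in(0,1)$ and put $M=1+4N/\sigma_n^2$. For a box $\mathcal R=[\vartheta',\vartheta'']\subseteq\Theta$, define

$$
b=\sup_{v\in\mathcal R}\beta^{1/2}(v),\qquad
\Lambda=\log\frac5\eta+2\max_{v\in\mathcal R}\|\log v\|_1+2d\log\Big(500\,dNM^2\log\frac3\eta\Big),
$$

$$
\Gamma=\begin{cases}0&\text{for non-adaptive inputs,}\\ \max_{v\in\mathcal R}\log\det(I+\sigma_n^{-2}K_v)&\text{for adaptive inputs,}\end{cases}
$$

$$
\tau(s)=\min\Big\{\frac{\|y\|_2}{\sigma_n},\ b+2\sqrt{\Lambda+\Gamma+s}\Big\}.
$$

In the adaptive case, $\Gamma$ is twice the largest information gain of the realized inputs over $\mathcal R$. The key step is the following comparison of means, in which $\log_+=\max\{\log,0\}$.

**Lemma 3.5.** *Fix $\vartheta\in\Theta$. With $P_\vartheta$-probability at least $1-\eta$, simultaneously for all boxes $\mathcal R$, all $w\le u$ in $\mathcal R$ and all $x\in\mathcal X$,*

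$$
|\mu_u(x)-\mu_w(x)|\le\sqrt{g(w,u)}\ \tau\Big(\log_+\frac{L(\vartheta)}{L(u)}\Big)\,\sigma_w(x).
$$

The lengthscales $u$ may be far from the true ones. They only need to explain the data about as well. This yields our main result.

**Theorem 3.6.** *Let $\mathcal R=[\vartheta',\vartheta'']$ have posterior probability at least $1-\delta$, and let $\vartheta_0\in\mathcal R$. Both may depend on the data. Put $\Delta=\max_{v\in\mathcal R}\log(L(v)/L(\vartheta_0))$ and*

$$
\bar\beta=\gamma^2\big(b+2\tau(\Delta)\big)^2.
$$

*Then, with probability at least $(1-\delta)(1-\rho)-\eta$,*

$$
|f(x)-\mu_{\vartheta_0}(x)|\le\bar\beta^{1/2}\sigma_{\vartheta'}(x)\qquad\forall x\in\mathcal X.
$$

This band is never wider than (1), and $\Delta=0$ if $\vartheta_0$ maximizes the likelihood. In that case, with $\Theta$ compact, $\mathcal X$ bounded and $\beta$ as in (2), the orders compare as follows.

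| Inputs and kernel | Squared factor in (1) | Theorem 3.6 |
|---|---|---|
| Non-adaptive, any Hölder kernel | $\Omega(N)$ | $O(\log N)$ |
| Adaptive, Gaussian | $\Omega(N)$ | $O(\log^{d+1}N)$ |
| Adaptive, Matérn-$\nu$ | $\Omega(N)$ | $\tilde O(N^{d/(2\nu+d)})$ |

The last two rows use known bounds on the information gain (Srinivas et al., 2012; Vakili et al., 2021; H. Wang, 2026).

### 3.1 Extension to Gaussian and Matérn Kernels

For the Gaussian kernel, $\gamma$ can be replaced by its logarithm. Call $B\ge0$ a *barrier* if every $v\in\mathcal R$ is joined to $\vartheta_0$ by a continuous path, monotone in each coordinate, on which $L\ge e^{-B}L(v)$. The oscillation of $\log L$ over $\mathcal R$ is always a barrier. If $L$ is non-increasing along rays from $\vartheta_0$ within $\mathcal R$, then $B=0$ is a barrier.

**Theorem 3.7.** *For the Gaussian kernel and any data-dependent barrier $B$, Theorem 3.6 holds with*

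$$
\bar\beta^{1/2}=b+4\max\{1,\lceil\log\gamma\rceil\}\,\tau(B).
$$

For instance, let every lengthscale be known within a factor of two, and let $B=0$. The factor $2^{d/2}$ in (1) then becomes $O(d)$.

For rough Matérn kernels, including the exponential kernel, the information gain can be removed.

**Theorem 3.8.** *Let $k$ be a Matérn kernel with smoothness $0<\nu<1$. Let $\mathcal X$ be bounded, let $\Theta$ be compact, and let $\vartheta_0$ maximize $L$ over $\Theta$. There is a constant $C=C(k,d,\sigma_n,\mathcal X,\Theta)$ such that, for all adaptive inputs, $\vartheta\in\Theta$, $N\ge2$ and $\eta\in(0,1)$, with $P_\vartheta$-probability at least $1-\eta$,*

$$
|f(x)-\mu_{\vartheta_0}(x)|\le C\sqrt{\log(N/\eta)}\,\sigma_{\vartheta_0}(x)\qquad\forall x\in\mathcal X.
$$

### 3.2 Lower Bounds

No other regressor improves the orders in Theorem 3.6 over the whole kernel class. Below, $\hat f$ is an arbitrary estimator based on $\mathcal D$.

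**Theorem 3.9.** *(a) Let $k(z)=e^{-|z|}$, $\mathcal X=[0,1]$, $\Theta=\{1\}$ and $\sigma_n=1$. There are non-adaptive inputs such that, as $N\to\infty$ through the squares,*

$$
\sup_{\hat f}P\Big(|f(x)-\hat f(x)|^2\le\tfrac1{12}\log N\cdot\sigma_1^2(x)\ \ \forall x\in\mathcal X\Big)\to0.
$$

*(b) There is $c>0$ with the following property. For every large even $N$, there are a kernel on $\mathbb R^3$ satisfying Assumption 2.1, a noise variance, a finite set $\mathcal X\ni x^*$, a hyperprior on two vectors $\vartheta'\le\vartheta''$, and adaptive inputs, such that*

$$
\gamma^2\le1.1,\qquad b^2+\Lambda=O(\log N),\qquad\Gamma\le N+O(\log N)
$$

*for fixed $\rho$ and $\eta$, and*

$$
\sup_{\hat f}P\Big(|f(x^*)-\hat f(x^*)|^2\le cN\,\sigma^2_{\vartheta'}(x^*)\Big)\le0.6.
$$

In (b), a factor $O(\log N)$ would suffice if the lengthscales were known. Thus one unknown bit of the hyperparameters can force a factor of order $\Gamma$.

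### 3.3 Discussion

Theorem 3.6 cannot be obtained by evaluating the RKHS norm of $\mu_u-\mu_w$ more accurately. Take the Gaussian kernel on $[0,N]\times[0,1]$, inputs $x_i=(i,0)$, and lengthscales $w=(1,1)$ and $u=(1,\sqrt2)$. Both give the same kernel matrix $K$, whose eigenvalues are below $3$, so the data cannot separate them. We have

$$
(\mu_u-\mu_w)(s,t)=\mu_w(s,0)\,\big(e^{-t^2/4}-e^{-t^2/2}\big).
$$

The expected squared RKHS norm of this function is a fixed positive multiple of $\operatorname{tr}(KA_w^{-1})\ge N/(3+\sigma_n^2)$. Theorem 3.6 gives $\bar\beta=O(\log N)$.

The probability in Theorem 3.6 is taken jointly over $\vartheta$, $f$ and $\mathcal D$, whereas (1) holds conditionally on every data set. Markov's inequality applied to the event of Lemma 3.5 recovers a conditional statement. Outside a set of data sets of probability at most $\sqrt\eta$, the posterior coverage is at least $(1-\delta)(1-\rho)-\sqrt\eta$.

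As in (1), the signal and noise variances are known. We do not claim that the constants or the dependence on $d$ and $\gamma$ are optimal. The kernel in Theorem 3.9(b) depends on $N$, and we leave open whether $\Gamma$ is needed for a fixed Matérn kernel with $\nu\ge1$.

## 4. Control with Performance Guarantees

Consider a strict-feedback system with unknown drift terms $f=(f_1,\dots,f_m)$, each modeled as in Section 3. Let $\mu$ collect their working posterior means. The backstepping design used by Capone et al. (2022) is analyzed through tracking error dynamics of the form

$$
\dot e=f(x)-\mu(x)-\big(C(x)I+G(x)\big)e, \tag{3}
$$

where $G$ is skew-symmetric and $C$ is the feedback gain.

**Theorem 4.1.** *Let $\xi>0$, let $\bar\beta_j$ be given by Theorem 3.6 for $f_j$, and choose*

$$
C(x)\ge\frac1\xi\Big(\sum_{j=1}^m\bar\beta_j\sigma^2_{\vartheta_j'}(x)\Big)^{1/2}.
$$

*Then $C_0=\inf_xC(x)>0$. With probability at least $1-m(\delta+\rho+\eta)$, every solution of (3) satisfies*
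$$\|e(t)\|_2\le\xi+(\|e(0)\|_2-\xi)_+\exp(-C_0t)$$
*for as long as the state remains in $\mathcal X$.*

With (1), the required gain stays bounded away from zero however much data are collected. In the non-adaptive setting of the table, it is $O(\xi^{-1}\sqrt{\log N}\max_j\sigma_{\vartheta'_j}(x))$. A fixed gain therefore certifies a vanishing tracking error once the posterior variances are uniformly $o(1/\log N)$.

## 5. Conclusion

For inputs chosen in advance, learning the lengthscales by maximum likelihood requires only a logarithmic scaling factor. For adaptive inputs, it can require a factor of the order of the information gain, and that order always suffices up to logarithmic terms. The resulting bands contract as the domain is explored. They use the same two GPs as (1), apart from the scalars $\Gamma$ and $\Delta$, which are computed once per data set.

## A. Proofs

Two groups of published facts are used. The first extends to separable processes by taking limits over finite sets.

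**Lemma A.1** (Anderson, 1955; Boucheron et al., 2013). *Let $Z$ and $Z'$ be centered Gaussian vectors.*

*(a) If $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $P(\|Z\|_\infty\le t)\ge P(\|Z'\|_\infty\le t)$.*

*(b) If all $\operatorname{Var}Z_i\le1$ and $P(\|Z\|_\infty\le t)\ge\frac12$, then $P(\|Z\|_\infty>t+s)\le\frac12e^{-s^2/2}$ for $s\ge0$.*

*(c) (Dudley) $E\max_i|Z_i-Z_1|\le C\int_0^\infty\sqrt{\log n(t)}\,dt$, where $C$ is universal and $n(t)$ is the covering number of $\{Z_i\}$ in $L^2$ at radius $t$.*

Let $\|\cdot\|_v$ denote the RKHS norm of $k_v$, and let $\phi(X)=(\phi(x_i))_{i\le N}$.

**Lemma A.2** (Aronszajn, 1950; Srinivas et al., 2012). *For arbitrary kernels:*

*(a) The functional $J_v(\phi)=\|\phi\|_v^2+\sigma_n^{-2}\|y-\phi(X)\|_2^2$ has minimizer $\mu_v$ and minimum $q_v$.*

*(b) $\phi(x)^2\le\sigma_v^2(x)\big(\|\phi\|_v^2+\sigma_n^{-2}\|\phi(X)\|_2^2\big)$.*

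*(c) If $gk_w-k_u$ is positive semidefinite, then $\|\phi\|_w^2\le g\|\phi\|_u^2$.*

### A.1 Comparing Variances

Below, $\operatorname{Var}_v$ and $\operatorname{Cov}_v$ treat the inputs as constants. Statements about them are therefore matrix inequalities, valid for any realized inputs.

**Lemma A.3.** *(a) If $w\le u$, then $g(w,u)k_w-k_u$ is positive semidefinite. Moreover, $\operatorname{Var}_uZ\le g(w,u)\operatorname{Var}_wZ$ for every finite linear combination $Z$ of function values and measurements.*

*(b) For $Z=a_0f(x)+a^\top y$ and $\ell=|a_0|+\|a\|_1$,*

$$
a_0^2\le(1+N/\sigma_n^2)\operatorname{Var}_vZ,\qquad \ell^2\le M\operatorname{Var}_vZ,\qquad|\operatorname{Var}_vZ-\operatorname{Var}_{\tilde v}Z|\le\ell^2\|\log v-\log\tilde v\|_1.
$$

*In particular, $\sigma_v^2(x)\ge(1+N/\sigma_n^2)^{-1}$.*

*Proof.* The spectral probability density of $k_v$ is $s_v(\omega)=(\prod_iv_i)\,\kappa(\|\operatorname{diag}(v)\omega\|_2)$, and

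$$
\operatorname{Var}_v\sum_jc_jf(z_j)=\int\Big|\sum_jc_je^{i\omega^\top z_j}\Big|^2s_v(\omega)\,d\omega. \tag{4}
$$

Monotonicity of $\kappa$ gives $s_u\le g(w,u)s_w$. The noise contribution does not depend on the lengthscales, and $g(w,u)\ge1$. This proves (a).

For (b), let $t_1$ and $t_2=\sigma_n\|a\|_2$ be the standard deviations of the signal and noise parts of $Z$. Then $|a_0|\le t_1+\|a\|_1$ and $\|a\|_1\le\sqrt N\,t_2/\sigma_n$. The first two claims follow by Cauchy–Schwarz.

Let $\bar v=\max\{v,\tilde v\}$. Since $s_v\ge s_{\bar v}/g(v,\bar v)$, the total variation distance between $s_v$ and $s_{\bar v}$ is at most $1-1/g(v,\bar v)\le\log g(v,\bar v)$. The same holds for $\tilde v$, and the two logarithms sum to $\|\log v-\log\tilde v\|_1$. The squared modulus in (4) lies in $[0,\ell^2]$, which gives the third claim. ∎

*Proof of Lemma 3.3.* The first statement follows from Lemma A.3(a) and $\sigma_v^2(x)=\min_a\operatorname{Var}_v(f(x)+a^\top y)$.

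For the second, we use the argument behind Oppenheim's determinant inequality. Let $\Sigma_v$ be the covariance matrix of $(y,f(x))$, and let $e$ be the last unit vector. By the variational formula, $\sigma_v^2(x)$ is the largest $t$ with $\Sigma_v\succeq tee^\top$.

Let $H$ be the matrix of the kernel $\exp(-\frac12\sum_i(w_i^{-2}-u_i^{-2})(z_i-z_i')^2)$ at $x_1,\dots,x_N,x$. It is positive semidefinite with unit diagonal, and $\Sigma_w$ is the entrywise product $\Sigma_u\circ H$. By the Schur product theorem,

$$
\Sigma_w-\sigma_u^2(x)ee^\top=\big(\Sigma_u-\sigma_u^2(x)ee^\top\big)\circ H\succeq0.\qquad∎
$$

*Proof of (2).* Given $\mathcal D$, the process $(f-\mu_\vartheta)/\sigma_\vartheta$ is centered Gaussian with unit variance. Since $\sigma_\vartheta\ge M^{-1/2}$, its increments have standard deviation at most $2\sqrt{2M(1-k_\vartheta(x,x'))}$. Its covering numbers at radius $t\le2$ are therefore polynomial in $N/t$. Apply Lemma A.1(c) and then (b). ∎

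### A.2 Comparing Means

For $w\le u$, write $g=g(w,u)$ and

$$
S_{w,u}=\sup_x\frac{|\mu_u(x)-\mu_w(x)|}{\sqrt g\,\sigma_w(x)},\qquad S'_{w,u}=\sup_x\frac{|f(x)-\mu_w(x)|}{\sqrt g\,\sigma_w(x)}.
$$

**Lemma A.4.** *For all data, $S_{w,u}\le\|y\|_2/\sigma_n$. For fixed inputs, each $S\in\{S_{w,u},S'_{w,u}\}$ satisfies*

$$
P_u\big(S\le\beta^{1/2}(w)\big)\ge1-\rho,\qquad P_u\big(S>\beta^{1/2}(w)+s\big)\le\tfrac12e^{-s^2/2}\quad(s\ge0).
$$

*Proof.* Under $P_u$ with fixed inputs, $f-\mu_u$ is independent of $y$. Together with Lemma A.3(a), this gives

$$
\operatorname{Cov}_u(\mu_u-\mu_w)\preceq\operatorname{Cov}_u(f-\mu_w)\preceq g\operatorname{Cov}_w(f-\mu_w).
$$

Write $\mu_u(x)-\mu_w(x)=c^\top y$. Then $c^\top A_uc\le g\sigma_w^2(x)$, so $|c^\top y|\le\sqrt{gq_u}\,\sigma_w(x)$. As $q_u\le\|y\|_2^2/\sigma_n^2$, the first claim follows. Assumption 3.2 and Lemma A.1(a) give the second. Both normalized processes have variance at most one under $P_u$, so Lemma A.1(b) gives the third. ∎

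*Proof of Theorem 3.4.* Condition on the inputs. Part (a) is Lemma A.4 for $S'_{\vartheta',\vartheta}$. For (b), condition also on $\vartheta$, and apply the tail bound to $S'_{w,\vartheta}$ for every $w\in\mathcal G$ with $w\le\vartheta$. The union of the exceptional events has probability at most $\eta$. The box misses $\vartheta$ with probability at most $\delta$. ∎

To handle a continuum of lengthscales, set

$$
Q=4NM\log(3/\eta),\qquad\lambda=\frac1{25Q},\qquad h=\frac\lambda M,\qquad E_0=\{\|y\|_2^2\le\sigma_n^2Q\}.
$$

Let $\bar A_v$, $\bar q_v$ and $\bar L(v)$ denote $A_v$, $q_v$ and $L(v)$ for the doubled kernel $2k_v$, with the noise unchanged.

**Lemma A.5.** *For all adaptive inputs, $P_\vartheta(E_0)\ge1-\eta/2$. On $E_0$, whenever $\|\log v-\log\tilde v\|_1\le h$,*

$$
\sigma_{\tilde v}^2\le(1+\lambda)\sigma_v^2,\quad|\mu_v-\mu_{\tilde v}|\le0.35\,\sigma_v,\quad\Big|\log\frac{L(v)}{L(\tilde v)}\Big|\le\frac1{25},\quad\Big|\log\frac{\bar L(v)}{\bar L(\tilde v)}\Big|\le\frac1{25}.
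$$

*Proof.* We have $\|y\|_2^2/\sigma_n^2\le Mq_\vartheta$ and $E_\vartheta e^{q_\vartheta/(4N)}=(1-\frac1{2N})^{-N/2}\le\sqrt2$. Hence $P_\vartheta(E_0^c)\le\sqrt2\,\eta/3\le\eta/2$.

Lemma A.3(b) gives $\operatorname{Var}_{\tilde v}Z\le(1+\lambda)\operatorname{Var}_vZ$, and the same with $v$ and $\tilde v$ exchanged. This proves the first inequality. It also gives

$$
\operatorname{Var}_v(\mu_v-\mu_{\tilde v})=\operatorname{Var}_v(f-\mu_{\tilde v})-\sigma_v^2\le\big((1+\lambda)^2-1\big)\sigma_v^2\le3\lambda\sigma_v^2.
$$

As in Lemma A.4, it follows that $|\mu_v-\mu_{\tilde v}|\le\sqrt{3\lambda Q}\,\sigma_v\le0.35\,\sigma_v$.

Each of $A_v$ and $A_{\tilde v}$ is at most $1+\lambda$ times the other. The log likelihoods thus differ by at most $\lambda(N+Q)/2\le1/25$. The same argument applies to $\bar L$, since $|a^\top(\bar A_v-\bar A_{\tilde v})a|\le2hN\|a\|_2^2\le\lambda\sigma_n^2\|a\|_2^2$. ∎

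*Proof of Lemma 3.5.* Put $s=\log_+(L(\vartheta)/L(u))$. By Lemma A.4, it suffices to show that $S_{w,u}\le b+2\sqrt{\Lambda+\Gamma+s}$.

Partition the space $\mathbb R^{2d}$ of pairs $(\log w,\log u)$ into cubes of side $h/d$. Give a cube $\mathcal C$ the weight $p_{\mathcal C}=\int_{\mathcal C}2^{-2d}e^{-\|z\|_1}dz$. These weights sum to one. If $\mathcal C$ contains a pair $w,u\in\mathcal R$, then

$$
p_{\mathcal C}\ge\Big(\frac h{2d}\Big)^{2d}\exp\big(-\|\log w\|_1-\|\log u\|_1-2h\big).
$$

Since $2d/h=200\,dNM^2\log(3/\eta)$ and $h\le0.01$, we obtain

$$
\log\frac4{\eta p_{\mathcal C}}+\frac1{25}\le\Lambda. \tag{5}
$$

*Non-adaptive inputs.* Condition on the inputs. In each cube that contains pairs $w\le u$ from $\Theta$, select one such pair $(\tilde w,\tilde u)$. Choose it so that $\beta^{1/2}(\tilde w)$ is within $\frac14$ of its infimum over these pairs. Put $F_{\mathcal C}=(S_{\tilde w,\tilde u}-\beta^{1/2}(\tilde w))_+$. By Lemma A.4,

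$$
E_\vartheta\Big[\frac{L(\tilde u)}{L(\vartheta)}e^{F_{\mathcal C}^2/3}\Big]=E_{\tilde u}e^{F_{\mathcal C}^2/3}\le1+\int_0^\infty\tfrac13e^{t/3}\cdot\tfrac12e^{-t/2}\,dt=2.
$$

By Markov's inequality and a union bound, with probability at least $1-\eta/2$ all these cubes satisfy

$$
F_{\mathcal C}^2\le3\Big(\log\frac4{\eta p_{\mathcal C}}+\log\frac{L(\vartheta)}{L(\tilde u)}\Big).
$$

Intersect this event with $E_0$. Take $w\le u$ in $\mathcal R$, and let $\mathcal C$ be their cube. Lemma A.5 and (5) give $F_{\mathcal C}^2\le3(\Lambda+s)$.

Furthermore, $\sqrt{g(\tilde w,\tilde u)}\,\sigma_{\tilde w}\le e^h\sqrt{1+\lambda}\sqrt g\,\sigma_w\le(1+2\lambda)\sqrt g\,\sigma_w$. Both $|\mu_u-\mu_{\tilde u}|$ and $|\mu_w-\mu_{\tilde w}|$ are at most $0.35\sqrt g\,\sigma_w$. Using $S_{\tilde w,\tilde u}\le\sqrt Q$ and $2\lambda\sqrt Q\le0.04$, we find

$$
S_{w,u}\le(1+2\lambda)S_{\tilde w,\tilde u}+0.7\le S_{\tilde w,\tilde u}+\tfrac34\le b+1+\sqrt{3(\Lambda+s)}.
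$$

Finally, $\Lambda\ge14$, and $1+\sqrt{3t}\le2\sqrt t$ for $t\ge14$.

*Adaptive inputs.* Fix any pair $(\tilde w,\tilde u)$ from $\Theta$ in each cube that contains one. The ratio $\bar L(\tilde u)/L(\vartheta)$ has mean one under $P_\vartheta$. With probability at least $1-\eta/2$, it is therefore at most $2/(\eta p_{\mathcal C})$ for all cubes. Intersect this event with $E_0$. Applying Lemma A.5 and (5) to the cube of $(v,v)$ gives $\bar L(v)\le e^\Lambda L(\vartheta)$ for every $v\in\mathcal R$. Consequently,

$$
q_u-\bar q_v=2\log\frac{\bar L(v)}{L(u)}+\log\frac{\det\bar A_v}{\det A_u}\le2(\Lambda+s)+\log\det(I+2\sigma_n^{-2}K_v)\le2(\Lambda+\Gamma+s). \tag{6}
$$

Expand the quadratic functional $J_w$ around its minimizer and apply Lemma A.2(b) and (c). This gives

$$
\frac{|\mu_u(x)-\mu_w(x)|^2}{\sigma_w^2(x)}\le J_w(\mu_u)-q_w\le q_u-q_w+(g-1)\|\mu_u\|_u^2.
$$

We have $q_w\ge\bar q_w$. Inserting $\mu_u$ into the functional of the kernel $2k_u$ gives $\bar q_u\le q_u-\frac12\|\mu_u\|_u^2$. By (6), the right side is thus at most

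$$
(q_u-\bar q_w)+2(g-1)(q_u-\bar q_u)\le4g(\Lambda+\Gamma+s).\qquad∎
$$

*Proof of Theorem 3.6.* Given $\mathcal D$, with probability at least $(1-\delta)(1-\rho)$ we have both $\vartheta\in\mathcal R$ and $|f-\mu_\vartheta|\le b\,\sigma_\vartheta$ on $\mathcal X$. The event of Lemma 3.5 for the true $\vartheta$ fails with probability at most $\eta$. On the intersection of these events,

$$
|f-\mu_{\vartheta_0}|\le|f-\mu_\vartheta|+|\mu_\vartheta-\mu_{\vartheta'}|+|\mu_{\vartheta_0}-\mu_{\vartheta'}|\le\gamma\big(b+\tau(0)+\tau(\Delta)\big)\sigma_{\vartheta'}.
$$

Since $\tau$ is non-decreasing, the claim follows. ∎

### A.3 Gaussian and Matérn Kernels

*Proof of Theorem 3.7.* We work on the event used for Theorem 3.6 and put $m=\max\{1,\lceil\log\gamma\rceil\}$. In logarithmic coordinates, the monotone path from $\vartheta_0$ to $\vartheta$ has $\ell^1$-length at most $2\log\gamma\le2m$. Cut it at points $u_0=\vartheta_0,u_1,\dots,u_m=\vartheta$ into pieces of length at most $2$.

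Let $w_j=\min\{u_{j-1},u_j\}\in\mathcal R$. The numbers $g(w_j,u_{j-1})$ and $g(w_j,u_j)$ are at least one, and their product is at most $e^2$. Their square roots therefore sum to at most $1+e<4$. Since $\log(L(\vartheta)/L(u_j))\le B$ for all $j$, Lemmas 3.5 and 3.3 give

$$
|\mu_{u_j}-\mu_{u_{j-1}}|\le4\tau(B)\sigma_{w_j}\le4\tau(B)\sigma_{\vartheta'}.
$$

Sum over $j$ and add $|f-\mu_\vartheta|\le b\sigma_\vartheta\le b\sigma_{\vartheta'}$. ∎

*Proof of Theorem 3.8.* Constants $c,C>0$ depend only on $(k,d,\sigma_n,\mathcal X,\Theta)$. Uniformly in $v\in\Theta$, the Matérn kernel satisfies

$$
s_v(\omega)\asymp(1+\|\omega\|_2^2)^{-\nu-d/2},\qquad1-k_v(x,x')\le C\|x-x'\|_2^{2\nu}.
$$

In particular, $\sigma_\vartheta\le C\sigma_{\vartheta_0}$ by (4). We take $f$ continuous and compare all posterior means with a local average.

Let $U_j(x)$ be the closed ball of radius $j^{-1/(2\nu)}$ around $x$. Let $J=J(x)$ be the largest $j$ for which at least $j$ measurements were taken in $U_j(x)$. Let $\bar y(x)$ be the average of the first $J$ measurements in $U_J(x)$. If no such $j$ exists, put $J=0$ and $\bar y(x)=0$.

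At most $J$ measurements lie in $U_{J+1}(x)$. Rescale a fixed smooth bump function to obtain $\phi$ supported in this ball, with $0\le\phi\le1=\phi(x)$. The spectral lower bound gives $\|\phi\|_v^2\le C(J+1)$. Hence Lemma A.2(b) yields

$$
\sigma_v^2(x)\ge c/(J+1)\qquad\text{for all }v\in\Theta. \tag{7}
$$

Fix $u$, $x$ and $j\ge1$. Under $P_u$, the process $\sqrt j\,(f(x+j^{-1/(2\nu)}z)-f(x))$ on $\|z\|_2\le1$ has increment variance at most $C\|z-z'\|_2^{2\nu}$. By Lemma A.1(b) and (c), the supremum of its absolute value is sub-Gaussian with a uniform constant.

Each input is chosen before its noise is drawn. The successive noise terms in $U_j(x)$, padded with independent copies, are therefore independent $\mathcal N(0,\sigma_n^2)$ variables. Summing over the possible values of $J$ gives

$$
E_u\exp\big(c(J+1)(f(x)-\bar y(x))^2\big)\le2(N+1).
$$

Jensen's inequality given $\mathcal D$ allows us to replace $f(x)$ by $\mu_u(x)$. Changing measure, we get

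$$
E_\vartheta\Big[\frac{L(u)}{L(\vartheta)}\exp\big(c(J+1)(\mu_u(x)-\bar y(x))^2\big)\Big]\le2(N+1).
$$

Take an $h$-net of $\Theta$ that contains $\vartheta$, in the metric of Lemma A.5, and a $(QM)^{-1/(2\nu)}$-net of $\mathcal X$. Both can be chosen with size polynomial in $N/\eta$. With probability at least $1-\eta$, the event $E_0$ holds and all net points satisfy

$$
c(J+1)(\mu_u(x)-\bar y(x))^2\le C\log(N/\eta)+\log\frac{L(\vartheta)}{L(u)}.
$$

Apply this with $u=\vartheta$ and with the net point nearest $\vartheta_0$. For the latter, the last term is at most $1/25$, by Lemma A.5 and $L(\vartheta)\le L(\vartheta_0)$. Lemma A.5 and (7) then give

$$
|\mu_\vartheta(x)-\mu_{\vartheta_0}(x)|\le C\sqrt{\log(N/\eta)}\,\sigma_{\vartheta_0}(x)
$$

on the net. On $E_0$ we have $\|\mu_v\|_v^2\le Q$, so

$$
|\mu_v(x)-\mu_v(x')|+|\sigma_v(x)-\sigma_v(x')|\le C\sqrt Q\,\|x-x'\|_2^\nu.
$$

Since $\sigma_v\ge M^{-1/2}$, the bound extends from the net to $\mathcal X$. Add the bound on $|f-\mu_\vartheta|$ from (2) with $\rho=\eta/2$, and rescale $\eta$. ∎

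### A.4 Lower Bounds

*Proof of Theorem 3.9(a).* Let $N=n^2$, and measure $n$ times at each site $j/n$, $1\le j\le n$. At a midpoint $x$ between neighboring sites, predicting by the average at one neighbor shows that

$$
\sigma_1^2(x)\le2(1-e^{-1/(2n)})+1/n\le2/n.
$$

Condition on $\mathcal D$ and on the values of $f$ at the sites. By the Markov property, the $n-1$ midpoint values are independent Gaussians with variance $\tanh(1/(2n))\ge1/(3n)$. The half-width of the band is thus at most $\sqrt{\log n}$ conditional standard deviations. The coverage is at most $P(|\mathcal N(0,1)|\le\sqrt{\log n})^{n-1}$, which tends to zero. ∎

*Proof of Theorem 3.9(b).* The design copies first-round residuals into second-round inputs. This confounds a slope of $f$ with a correlation whose sign depends on the lengthscale.

**Construction.** Let $\psi(r)=3(\sin r-r\cos r)/r^3$. Then $\psi(\|z\|_2)$ is the characteristic function of the uniform distribution on the unit ball of $\mathbb R^3$. The function $\psi$ is 1-Lipschitz, satisfies $|\psi(r)|\le6/r^2$ for $r\ge1$, and changes sign at its first zero near $4.49$. We can therefore fix $r_+<r_-\le1.1\,r_+$ near this zero with $\psi(r_\pm)=\pm2\alpha$ and $0<\alpha\le0.01$.

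Give probability $\frac12$ to each of $\vartheta_\pm=(1,1,1/r_\pm)$, so that $\vartheta'=\vartheta_-$ and $\vartheta''=\vartheta_+$. With $n=N/2$ and $T=n^8$, set

$$
k(z)=\sigma_n^2\Big(\psi(\|z\|_2)+T^{10}e^{-\|z\|_2^2/(2T^8)}\Big),\qquad\sigma_n^{-2}=1+T^{10}.
$$

This kernel satisfies Assumption 2.1. Let $\mathcal A=\{l/n:l\in\mathbb Z,\ |l|\le n^2\}$, and let $\mathcal X$ consist of the points

$$
x_j=(jT,0,0),\qquad x_{j,a}=(jT,a/T,1),\qquad x^*=(0,\sqrt n/T,0),
$$

for $1\le j\le n$ and $a\in\mathcal A$. Since $|\mathcal X|\le5n^3$ and $M$ is polynomial in $n$, we have $b^2+\Lambda=O(\log N)$.

From now on, function values are expressed in units of $\sigma_n$. First measure at $x_1,\dots,x_n$, obtaining $y^{(1)}$. Let $\Pi$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and $\mathbf j=(1,\dots,n)^\top$. Round each entry of $\Pi y^{(1)}$ to the nearest element of $\mathcal A$, obtaining $a\in\mathcal A^n$. Then measure at the points $x_{j,a_j}$, obtaining $y^{(2)}$.

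**An idealized model.** With $D=\operatorname{diag}(1,1,r_\pm)$, write $f(x)=\xi(x)+T^5G(Dx/T^4)$. Here $\xi$ has kernel $\psi(\|D(x-x')\|_2)$, and $G$ is an independent GP with the standard Gaussian kernel. The variables $G_0=G(0)$ and $(G_1,G_2,G_3)=\nabla G(0)$ are independent standard normal. Define

$$
f^0(x)=\xi^0(x)+T^5G_0+T\,\nabla G(0)^\top Dx,
$$

where $\xi^0$ is a centered unit-variance Gaussian field, independent of $G$, with the following structure. The value $\xi^0(x_{j,a})$ does not depend on $a$ and has correlation $\pm2\alpha$ with $\xi^0(x_j)$. The groups with different $j$, and the value at $x^*$, are independent.

The covariance matrices of $\xi$ and $\xi^0$ on $\mathcal X$ differ entrywise by at most $2n/T$. Couple the two fields by applying the square roots of these matrices to one standard normal vector. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_{\rm op}^2\le\|A-B\|_{\rm op}$ (Bhatia, 1997, Theorem X.1.1). Hence $E\|\xi-\xi^0\|_2^2\le|\mathcal X|^2\,2n/T\le50/n$.

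The first-order Taylor remainder of $G$ at $z$ has variance at most $\frac34\|z\|_2^4$. As $\|Dx\|_2\le2nT$, it contributes variance at most $12n^4/T^2$ to each $f(x)$. Altogether,

$$
E\sum_{x\in\mathcal X}\big(f(x)-f^0(x)\big)^2=O(1/n). \tag{8}
$$

The same decomposition applies to every lengthscale $v$ in the box. It gives $\sigma_n^{-2}K_v\preceq K_1+K_2$, where $K_1$ has rank at most four and polynomially bounded trace, and $\operatorname{tr}K_2\le N+o(1)$. Therefore $\Gamma\le N+O(\log N)$, because $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$.

Add independent standard normal noise to $f$ and $f^0$ at every point of $\mathcal X$, and call the resulting fields $Y$ and $Y^0$. Their laws have total variation distance at most $\frac12E\|f-f^0\|_2=o(1)$. No point is measured twice, so the data are a function of the noisy field.

**The sign cannot be recovered.** In the idealized model,

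$$
y^{(1)}=\varphi+e,\qquad y^{(2)}=\varphi+Tr_\pm G_3\mathbf 1+G_2a\pm\alpha e+\zeta,\qquad\varphi=T^5G_0\mathbf 1+T^2G_1\mathbf j.
$$

Here $e\sim\mathcal N(0,2I)$, $\zeta\sim\mathcal N(0,2(1-\alpha^2)I)$ and $G$ are independent. The vector $a$ is the rounding of $\Pi e$, so $E\|a-\Pi e\|_2^2\to0$. It follows that $E\|e-a\|_2^2\to4$ and that $\|\Pi a\|_2^2/n\to2$ in probability.

For both signs, the data are the same function of

$$
W=\big(G_0,\ G_1,\ e,\ r_\pm G_3,\ G_2\pm\alpha,\ \zeta\pm\alpha(e-a)\big).
$$

By the chain rule, the Kullback–Leibler divergence of the law of $W$ under $+$ from its law under $-$ is at most

$$
\Big(\log1.1-\frac{1-1.1^{-2}}2\Big)+2\alpha^2+\frac{\alpha^2E\|e-a\|_2^2}{1-\alpha^2}<0.02
$$

for large $n$. By Pinsker's inequality, no function of $W$ identifies the sign with probability above $0.55$. On the other hand,

$$
Y^0(x^*)-T^5G_0-\sqrt n\,(G_2\pm\alpha)=\mp\alpha\sqrt n+\mathcal N(0,2).
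$$

An estimate within $\alpha\sqrt n/2$ of $Y^0(x^*)$ therefore identifies the sign from $W$, except on an event of probability $o(1)$. Returning to $Y$ and removing the noise at $x^*$ gives, uniformly in $\hat f$,

$$
P\big(|\hat f(x^*)-f(x^*)|\le\alpha\sqrt n/4\big)\le0.55+o(1). \tag{9}
$$

**The posterior variance is small.** In both models, $\|\Pi a\|_2^2\ge n$ with probability $1-o(1)$. Treat such an $a$ as fixed, and consider the linear predictor

$$
2y^{(1)}_1-y^{(1)}_2+\sqrt n\,\frac{(\Pi a)^\top y^{(2)}}{\|\Pi a\|_2^2}.
$$

It reproduces the affine part of $f^0(x^*)$ exactly. Its error in the idealized model therefore has standard deviation at most $1+\sqrt{10}+\sqrt2<5.6$. The coefficients of the error have Euclidean norm at most $\sqrt7$, so (8) changes this standard deviation by $o(1)$. Thus $\sigma_{\vartheta_\pm}(x^*)\le6$ for large $n$. Together with (9), this proves the claim with $c=\alpha^2/1152$. ∎

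### A.5 Control

*Proof of Theorem 4.1.* Lemma A.3(b) gives $C_0>0$. By Theorem 3.6 and a union bound, $\|f(x)-\mu(x)\|_2\le\xi C(x)$ holds on $\mathcal X$ with the stated probability. Since $e^\top Ge=0$, whenever $\|e\|_2>\xi$ we have

$$
\frac d{dt}\|e\|_2\le C(x)\big(\xi-\|e\|_2\big)\le-C_0\big(\|e\|_2-\xi\big).
$$

Grönwall's inequality completes the proof. ∎
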